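\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The convergence time of ordered budget games\\ with small strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In an ordered budget game, every resource serves its tasks in the order of their arrival. Drees, Riechers and Skopalik showed that improvement steps always lead to an equilibrium but may need exponential time. We ask how this time depends on the \emph{width} $k$ of the game, the largest number of positive demands in a strategy.

With $n$ players and $q\ge2$ strategies each, the worst-case number of states in an improvement sequence is $(1+n/k)^{\Theta(k\log q)}$. This holds for all $k\ge3$, and for $k=2$ if $q\le n$. The upper bound allows arbitrary budgets and demands, as well as steps of coalitions in which every member gains. For $k\ge33$ and $n\ge6$, the lower bound is attained by sequences along which only one unilateral improvement is ever available. Convergence is polynomial if $k=1$ or if both $k$ and $q$ are fixed. For every fixed $k\ge2$, its worst case is $N^{\Theta(\log N)}$ in the input size $N$. For every fixed $k\ge35$, this is also the time needed to compute an equilibrium that is reachable from a given state, assuming the Exponential Time Hypothesis.
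\end{abstract}

\section{Introduction}

Many systems with limited capacity protect those who came first. A server keeps its running jobs and offers a new job only the spare capacity. A client honors existing contracts before paying a new supplier. Drees, Riechers and Skopalik~\cite{DRS} model such systems as \emph{ordered budget games}. Players select tasks, tasks have demands on resources, and each resource spends its budget on the tasks in order of seniority. A player who opens a new task has to queue with it behind everybody else.

Under this rule, a strategy change never harms another player, and so selfish improvements always end in an equilibrium. They can nevertheless take exponentially many steps~\cite{DRS}. In the games which show this, some tasks are connected to a number of resources that grows linearly with the number of players. A typical job, however, runs on a few servers, no matter how large the system is. We therefore ask:
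\begin{quote}
How long can an ordered budget game take to converge if every strategy makes only a few demands?
\end{quote}
We put no limit on the number of tasks that compete for a resource, or on the numbers involved. A single player can thus still have exponentially many different utilities.

In congestion games, small strategies do not prevent exponential convergence times. We show that under seniority they do. The reason is that each resource serves at most one task partially. All other tasks receive everything or nothing. If strategies are small, then at any moment the utilities of most players are determined by few tasks.

\subsubsection*{Related Work}

The closest work is~\cite{DRS}. It shows that the social welfare is a potential function for ordered budget games, and that a strong equilibrium can be built by inserting the players one by one. Its exponential lower bound comes from a binary counter with two strategies per player. We know of no earlier upper bound on the convergence time, apart from the number of strategy profiles. Later work of Drees, Feldotto, Riechers and Skopalik~\cite{DFRS15,DFRS19} treats exact and approximate equilibria when budgets are shared proportionally.

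Seniority also appears in other models. Marden and Wierman~\cite{MW} use a state that records the order of the players to design utilities in distributed welfare games. Brunsch, Etscheid and R\"oglin~\cite{BER} bound the convergence time of scheduling games in which machines process jobs in order of arrival.

For congestion games, Ieong et al.~\cite{Ieong} prove polynomial convergence for singleton strategies. Ackermann, R\"oglin and V\"ocking~\cite{ARV} extend this to best responses over matroid bases. Both proofs use that only few cost values exist. We borrow this way of counting, although here it applies only to a changing majority of the players. The resulting halving recursion is similar in form to that of Kalai and Kleitman~\cite{KK} for the diameter of polyhedra.

Strategies of constant size are in general not enough for fast convergence. Monien and Tscheuschner~\cite{MT} give Max-Cut instances of degree four in which every improvement sequence from some cut is exponentially long. Michel and Scott~\cite{MS} give such instances with a unique sequence. These are congestion games in which every player has two strategies of at most four resources. Heimann, Hoang and Hougardy~\cite{HHH} recently obtained exponential lower bounds under every pivot rule for Boolean variables that each occur in only two ternary or three binary constraints. Our upper bound rules out such behavior in ordered budget games.

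\subsubsection*{Our Contribution}

Let $L(n,q,k)$ be the largest number of states in an improvement sequence of an ordered budget game with at most $n$ players, at most $q\ge2$ strategies per player and at most $k$ positive demands per strategy. Our main result is that
\begin{equation}\label{eq:main}
 L(n,q,k)=\Bigl(1+\frac nk\Bigr)^{\Theta(k\log q)}
 \qquad\text{for all } n\ge1,\ q\ge2,\ k\ge3,
\end{equation}
with absolute constants. The upper bound is proved in Section~\ref{sec:upper}. It holds for every $k\ge1$ and includes steps of coalitions in which all members gain. So convergence is polynomial for fixed $k$ and $q$, and quasi-polynomial for fixed $k$. For fixed $q$, a sequence of $2^{\Omega(n)}$ steps requires $k=\Omega(n)$. The large strategies in~\cite{DRS} are therefore necessary.

Section~\ref{sec:small} shows where polynomial convergence ends. For $k=1$ there are at most $4n^2q$ steps. For $k=2$ and $q\le n$, formula~\eqref{eq:main} already holds, even for best responses.

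In Section~\ref{sec:lower} we prove the lower bound in~\eqref{eq:main}. For $k\ge33$ and $n\ge6$, our games offer only one unilateral improvement at each step, so no rule for selecting such steps can help. We have not optimized the constant $33$. The case in which $k=2$ and $q$ is superpolynomial in $n$ remains open.

Finally, Section~\ref{sec:eth} shows that the outcome of the dynamics cannot be predicted much faster than by running them. For every fixed $k\ge35$, an equilibrium reachable from a given state can be computed in time $N^{O(\log N)}$, but not in time $N^{o(\log N)}$ unless the Exponential Time Hypothesis fails.

\section{Model}\label{sec:model}

We use the model of~\cite{DRS}. An \emph{ordered budget game} has players $\mathcal N=\{1,\dots,n\}$ and a finite set $\mathcal R$ of resources with budgets $b_r\ge0$. Each player $i$ has her own finite set of tasks $\mathcal T_i$ and a strategy set $\mathcal S_i\subseteq2^{\mathcal T_i}$. A task $t$ has a demand $t(r)\ge0$ on each resource $r$. The pair $(t,r)$ is a \emph{connection} if $t(r)>0$, and $t$ is \emph{fully connected} to $r$ if $t(r)=b_r$. Without loss of generality, every task has a connection and belongs to some strategy. The \emph{width} of the game is
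\[
 \max_{i\in\mathcal N}\ \max_{s_i\in\mathcal S_i}\ \bigl|\{(t,r): t\in s_i,\ t(r)>0\}\bigr|.
\]

A \emph{state} consists of a strategy profile $s$ and a total order $\prec_r$ of the tasks for every resource $r$. A task is \emph{active} if it belongs to a chosen strategy. From resource $r$, an active task $t$ receives
\[
 u_{t,r}=\min\Bigl\{t(r),\ \max\Bigl\{0,\ b_r-\sum_{t'\text{ active},\ t'\prec_r t}t'(r)\Bigr\}\Bigr\}.
\]
The utility $u_i$ of player $i$ is the total amount her active tasks receive.

In a \emph{step}, a nonempty set of players, the \emph{movers}, change their strategies. The tasks that become active go to the end of every order, in any arrangement among themselves. All other tasks keep their relative order. The step is an \emph{improvement step} if the utility of every mover is strictly larger afterwards. It is \emph{unilateral} if there is one mover. An \emph{improvement sequence} is a sequence of states linked by improvement steps. A state is a \emph{Nash equilibrium} (NE) if it admits no unilateral improvement step, and a \emph{strong equilibrium} if it admits no improvement step at all.

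We need two observations from~\cite{DRS}.
\begin{itemize}
\item[(M1)] Along an improvement sequence, no utility ever decreases. Indeed, no new demand is placed in front of a task that stays active.
\item[(M2)] The social welfare $\sum_iu_i=\sum_r\min\{b_r,\sum_{t\text{ active}}t(r)\}$ depends only on the strategy profile. By (M1), every improvement step increases it.
\end{itemize}

An active task $t$ is \emph{cut} on $r$ if $0<u_{t,r}<t(r)$. It then exhausts the budget of $r$, so at most one task is cut on each resource. We write $\log$ for the binary logarithm and $[P]\in\{0,1\}$ for the truth value of a statement $P$.

\section{Length of Improvement Sequences}\label{sec:upper}

A player can leave each utility value only once. We show that in every state, most players have a utility from a short list. This allows us to divide an improvement sequence into few parts, in each of which at most half of the players move.

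\begin{theorem}\label{thm:upper}
For all $n,k\ge1$ and $q\ge2$, we have $L(n,q,k)\le(1+n/k)^{51k\log q}$.
\end{theorem}

\begin{proof}
Fix a game. Let $\Lambda(a)$ be the largest number of states in an improvement sequence in which at most $a$ players ever move. By (M2), no profile occurs twice, so $\Lambda(a)\le q^a$. We claim that
\begin{equation}\label{eq:rec}
 \Lambda(a)\le q^{25k}\,\Lambda(\lfloor a/2\rfloor).
\end{equation}
As $\Lambda$ is nondecreasing and $\Lambda(0)=1$, it suffices to consider a sequence whose set $A$ of moving players has exactly $a\ge1$ members. We call the active tasks of all other players \emph{frozen}.

\emph{Light players.} Let $E_r$ be the set of connections $(t,r)$ for which $t$ belongs to a player in $A$. For a state $\sigma$ of the sequence, let $E_r(\sigma)\subseteq E_r$ consist of those for which $t$ is active. Then
\[
 \sum_r|E_r|\le akq\qquad\text{and}\qquad\sum_r|E_r(\sigma)|\le ak.
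\]
Let $P_i(\sigma)$ be the set of resources on which a task of $i$ is cut. A player $i\in A$ is \emph{light} in $\sigma$ if
\[
 \sum_{r\in P_i(\sigma)}|E_r|\le8kq\qquad\text{and}\qquad\sum_{r\in P_i(\sigma)}|E_r(\sigma)|\le8k.
\]
The sets $P_i(\sigma)$ are pairwise disjoint. Hence each of the two conditions fails for at most $a/8$ players, and at most $a/4$ players of $A$ are not light in $\sigma$.

\emph{Utilities of light players.} Let $V_i$ be the set of utilities that $i$ has in those states of the sequence in which she is light. For such a state, we record the following data.
\begin{enumerate}
\item The strategy of $i$. There are at most $q$ possibilities.
\item For each connection $(t,r)$ of this strategy, which of four cases applies: $u_{t,r}=0$; $u_{t,r}=t(r)$; $t$ is cut on $r$ and has been active since the start of the sequence; $t$ is cut on $r$ and became active later. There are at most $4^k$ possibilities.
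\item The set of all $(t',r)\in\bigcup_{r\in P_i(\sigma)}E_r(\sigma)$ for which $t'$ precedes the cut task on $r$.
\end{enumerate}
The first two items determine $P_i(\sigma)$. The third is then a subset of at most $8k$ elements of the known set $\bigcup_{r\in P_i(\sigma)}E_r$, which has at most $8kq$ elements. This leaves at most $\sum_{j\le8k}\binom{8kq}{j}\le(\mathrm eq)^{8k}$ possibilities for it.

These data determine $u_i$. Only the amount received by a task $t$ that is cut on $r$ needs an argument. It equals $b_r$ minus the demands of the active tasks in front of $t$. Those that belong to players in $A$ are listed in the third item. If $t$ has been active since the start, then the frozen tasks in front of it are the same as in the first state. Otherwise, all frozen tasks are in front of it. Using $q\ge2$ and $\mathrm e<2^{3/2}$, we get
\[
 |V_i|\le V:=q\,4^k(\mathrm eq)^{8k}\qquad\text{and}\qquad 4V<q^{22k+3}\le q^{25k}.
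\]

\emph{Blocks.} We partition the states of the sequence into consecutive blocks. Suppose that a block starts with $\sigma$, and let $B$ be the set of players who are light in $\sigma$. The next block starts with the first state by which at least $a/4$ members of $B$ have moved since $\sigma$. If there is no such state, the block is the last one.

In the steps between the states of one block, fewer than $a/4$ members of $B$ and at most $a/4$ other players move. So a block has at most $\Lambda(\lfloor a/2\rfloor)$ states.

For each block but the last, mark the pair $(i,u_i(\sigma))$ for every $i\in B$ who moves between $\sigma$ and the first state of the next block. This marks at least $a/4$ pairs $(i,v)$ with $v\in V_i$. By (M1), the utility of $i$ exceeds $v$ in all later blocks, so no pair is marked twice. There are at most $aV$ such pairs. Hence there are at most $\lfloor4V\rfloor+1\le q^{25k}$ blocks, which proves~\eqref{eq:rec}.

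If $n\le k$, then $\Lambda(n)\le q^n\le q^{k\log(1+n/k)}$. Otherwise, we apply~\eqref{eq:rec} until at most $k$ players are left and obtain
\[
 \Lambda(n)\le q^{25k\lceil\log(n/k)\rceil}\,q^k\le q^{51k\log(1+n/k)}.\qedhere
\]
\end{proof}

The theorem bounds the time to reach a NE by unilateral steps, and also the time to reach a strong equilibrium by steps of coalitions.

It does not extend to the uncoordinated simultaneous moves that are also studied in~\cite{DRS}. There, every mover would gain if she moved alone, but may lose against a mover of higher priority. For a counterexample of width one, take resources $r_1',r_1,r_2',r_2,\dots,r_n',r_n$ with strictly decreasing positive budgets, and let smaller indices have higher priority. Player $i$ may demand the whole budget of one of $r_i,r_i'$ or, if $i>1$, one of $r_{i-1},r_{i-1}'$. Player $1$ starts with an additional empty strategy, and every other player $j$ starts on $r'_j$. Whenever $i$ has utility $0$ and each $j>i$ is on $r_j'$, let $i$ move to $r_i$ and later to $r_i'$. If $i<n$, then player $i+1$ moves to the same resource on both occasions, receives $0$, and returns to $r'_{i+1}$ by the same procedure. This takes at least $2^n$ steps.

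\section{Games of Width One and Two}\label{sec:small}

For width one, the exponent does not depend on the number of strategies.

\begin{theorem}\label{thm:one}
In a game of width one, every improvement sequence has at most $4n^2q$ steps.
\end{theorem}

\begin{proof}
Every strategy is empty or consists of one task with one connection. Call an active task \emph{satisfied} if it receives its whole demand. It stays satisfied until its owner moves. From then on, her utility exceeds the demand of this task, so she never chooses it again. If $d_r$ tasks are connected to $r$, then the set $F_r$ of satisfied tasks among them changes at most $2d_r$ times.

A task that is cut on $r$ receives $b_r-\sum_{t\in F_r}t(r)$. Along the sequence, the utility of a player is therefore $0$, or the demand of one of her at most $q$ tasks, or one of at most $\sum_{r:d_r\ge1}(2d_r+1)\le3nq$ further values. By (M1), she moves at most $q+3nq\le4nq$ times.
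\end{proof}

With two connections, a task can read a number from one resource and write a digit to another. The following device is used in both of our lower bounds. A \emph{dial} is a resource to which some \emph{writers} are connected, one for each digit position $j$. A writer whose current task has number $y\in\{0,\dots,q-1\}$ demands $(q-1-y)q^j$. A fully connected task that queues behind the writers then receives, up to a constant, the number formed by their digits. Writers will move only while no such task is active.

\begin{theorem}\label{thm:two}
For all $q\ge2$ and $h\ge0$, there is a game of width at most two with $(q-1)3^h$ players and $q$ strategies per player which has a sequence of at least $q^h$ unilateral best-response improvement steps. Its budgets and demands are integers with $O((h+1)^2\log q)$ bits.
\end{theorem}

\begin{proof}
By induction on $h$, we construct a game $\mathcal W_h$, an initial state and a sequence of unilateral steps. Every strategy is a single task, and the tasks of a player are numbered $0,\dots,q-1$. We maintain two properties.
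\begin{itemize}
\item[(W1)] There are $q-1$ players, the \emph{hands} $1,\dots,q-1$, whose tasks have one connection each. They start on task $0$ and move in the cyclic order $1,\dots,q-1$, possibly with steps of other players in between. Each hand moves $q^h$ times, always from a task $y$ to task $(y+1)\bmod q$.
\item[(W2)] In every step, the new utility of the mover exceeds by at least $1$ both her old utility and the utility of each of her other deviations.
\end{itemize}

For each $j=1,\dots,h$, take two disjoint copies of $\mathcal W_{h-j}$ and multiply their budgets and demands by $q^{h+1}$. For $h=0$ there are no copies. Add $q-1$ new hands. The number of players is then $(q-1)(1+2\sum_{j<h}3^j)=(q-1)3^h$. Add dials $r_0,\dots,r_{q-1}$, where $r_x$ has the budget
\[
 x+1+\sum_{j=1}^h(q-1)q^j.
\]
Task $y$ of the new hand $i$ is fully connected to $r_{(y+q-1-i)\bmod q}$.

The $j$-th writer of $r_x$ is hand $x+1$ of the first copy of $\mathcal W_{h-j}$ if $x\le q-2$, and hand $1$ of the second copy if $x=q-1$. Her task $y$ gets the additional demand $(q-1-y)q^j$ on $r_x$. The width is still at most two. If the writers of $r_x$ play tasks $y_1,\dots,y_h$, we say that $r_x$ \emph{shows} $v=x+\sum_jy_jq^j$. A new hand who queues directly behind them receives $v+1$. A dial is \emph{vacant} if no new hand uses it.

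Initially, the copies are in their initial states, and the new hands play task $0$ and are last in all orders. The sequence has $q^h$ rounds, indexed by $v=q-1,\dots,q^h+q-2$. Before round $v$, each new hand $i$ queues behind the writers of a dial that shows $v-i$. The remaining dial $r_{v\bmod q}$ is vacant. It shows $v$ in the first round and $v-q$ in all later rounds.

In a later round, we begin by making the vacant dial show $v$. Since $v<q^{h+1}$, this means advancing its $j$-th writer by one task for every $j$ such that $q^{j-1}$ divides $\lfloor v/q\rfloor$. To advance a writer, we continue the sequence of her copy up to and including her next move. For fixed $j$, the requests go to the writers of $r_0,\dots,r_{q-1}$ in cyclic order. Each writer gets at most $\lfloor(q^h+q-2)/q^j\rfloor=q^{h-j}$ requests. By (W1), every request can be served without moving another writer of $r_0,\dots,r_{q-1}$.

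Then hand $1$ moves to the vacant dial, hand $2$ moves to the dial just left by hand $1$, and so on. This restores the situation required for the next round and gives (W1).

When a new hand moves, she gains exactly $1$. Her other deviations lead to dials that are exhausted by other hands and yield $0$. In a step inside a copy, scaling has raised the margin in (W2) to $q^{h+1}$. The additional connection contributes between $0$ and $(q-1)q^h$ to each utility, so a margin of at least $1$ remains. This proves (W2). The bound on the bit length follows from the scaling factors.
\end{proof}

\begin{corollary}\label{cor:two}
For $2\le q\le n$, we have $L(n,q,2)=n^{\Theta(\log q)}$. For every fixed $k\ge2$, the longest improvement sequences in explicitly given games of width at most $k$ and size at most $N$ have $N^{\Theta(\log N)}$ steps.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}. For the first lower bound we may assume $n\ge9$. We apply Theorem~\ref{thm:two} with $\min\{q,\lfloor\sqrt n\rfloor\}$ strategies and $h=\lfloor\frac12\log_3n\rfloor$. For the second, $q=3^h$ gives games of size $2^{O(h)}$ with at least $3^{h^2}$ steps.
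\end{proof}

\section{Games of Larger Width}\label{sec:lower}

We now match Theorem~\ref{thm:upper} in all three parameters. At the price of constantly many further connections per task, we can also remove every choice from the dynamics.

\begin{theorem}\label{thm:lower}
Let $q\ge2$ be even and let $p,h\ge1$ be integers. There is a game of width at most $p+32$ with at most $3p((1+2/p)^h-1)$ players and $q$ strategies per player, together with a state from which there is exactly one maximal sequence of unilateral improvement steps. This sequence has at least $q^h$ steps. If the sequence is not required to be unique or maximal, width $p+2$ suffices.
\end{theorem}

The game is a counter with $h$ digits in base $q$. Each digit is kept by a ring of players, and ring $1$ is the fastest. We first describe the intended motion and prove three lemmas about it. Budgets and demands are chosen afterwards.

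\paragraph{Rings.}
Every strategy is a single task, and the tasks of a player are numbered $0,\dots,q-1$. A \emph{ring} consists of players $1,\dots,w$, where $w\ge6$ is even. In \emph{position} $\tau\in\mathbb Z$, player $i$ has the \emph{count} $c_i=\lceil(\tau-i+1)/w\rceil$ and plays task $x_i=c_i\bmod q$. Thus
\begin{equation}\label{eq:count}
 c_i=c\iff(c-1)w+i\le\tau\le cw+i-1.
\end{equation}
Passing from $\tau$ to $\tau+1$ raises only the count of the player $i\equiv\tau+1\pmod w$. The players $2,\dots,w/2$ form the \emph{first team} of the ring, and the players $w/2+1,\dots,w-1$ form the \emph{second team}.

We single out positions $g_e$, called \emph{gates}, and positions $z_e$, called \emph{stops}. For $c\in\mathbb Z$, let
\[
 g_{2c-1}=(cq-1)w,\quad g_{2c}=cqw,\qquad z_{2c-1}=cw-w/2,\quad z_{2c}=cw+(-1)^c.
\]
Both sequences increase with gaps of at least $2$. No stop is a multiple of $w$, so no stop is a gate.

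Consider two consecutive rings, and mark everything that belongs to the slower one with a prime. A pair $(\tau,\tau')$ of positions is \emph{coupled} if, for some $e$,
\[
 \bigl(\tau=g_e\text{ and }z'_{e-1}\le\tau'\le z'_e\bigr)\quad\text{or}\quad\bigl(\tau'=z'_e\text{ and }g_e\le\tau\le g_{e+1}\bigr).
\]
The coupled pairs form a monotone staircase in $\mathbb Z^2$: the fast ring waits at each gate while the slow ring runs to its next stop. A vector $(\tau_1,\dots,\tau_h)$ of positions is \emph{admissible} if all pairs $(\tau_j,\tau_{j+1})$ are coupled.

\begin{lemma}\label{lem:path}
For every admissible vector, there is exactly one admissible vector that arises by increasing one coordinate by $1$, its \emph{successor}. Likewise, exactly one arises by decreasing one coordinate by $1$, its \emph{predecessor}.
\end{lemma}

\begin{proof}
Consider a coupled pair. If $\tau$ is not a gate, then $\tau'$ is a stop and cannot change, while $\tau$ can change in both directions. If $\tau'$ is not a stop, then $\tau$ is a gate and cannot change, while $\tau'$ can change in both directions.

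Let $\ell$ be the first index for which $\tau_\ell$ is not a gate, and let $\ell=h$ if there is none. Since stops are not gates, induction shows that every $\tau_j$ with $j>\ell$ is a stop and cannot change. For $j\le\ell-2$, the position $\tau_{j+1}$ is a gate and hence no stop, so $\tau_j$ cannot change either. The pairs $(\tau_\ell,\tau_{\ell+1})$ and $(\tau_{\ell-2},\tau_{\ell-1})$, as far as they exist, allow $\tau_\ell$ and $\tau_{\ell-1}$ to change in both directions. For $\ell=1$ this proves the claim. For $\ell>1$, the only remaining condition is that $(\tau_{\ell-1},\tau_\ell)$ stays on its staircase, which leaves one step up and one step down.
\end{proof}

The next lemma states that the higher digits of a player's count can always be found in the slower rings. Which team holds them depends only on her own task.

\begin{lemma}\label{lem:digits}
Suppose that a player of ring $j$ has count $m$ in an admissible vector, and let $1\le d\le h-j$. If $q$ divides $m$, then all members of the first team of ring $j+d$ have count $\lfloor m/q^d\rfloor$. Otherwise, all members of its second team have this count.
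\end{lemma}

\begin{proof}
For each ring, define the open intervals
\begin{align*}
 I_c&=(g_{2c-1},g_{2c+1})=\bigl((cq-1)w,\ (cq+q-1)w\bigr),\\
 J_c&=(g_{2c},g_{2c+2})=\bigl(cqw,\ (cq+q)w\bigr).
\end{align*}
By~\eqref{eq:count}, ring $j$ satisfies $(m-1)w<\tau_j<(m+1)w$. So $\tau_j\in I_{m/q}$ if $q$ divides $m$, and $\tau_j\in J_{\lfloor m/q\rfloor}$ otherwise. Now let $(\tau,\tau')$ be any coupled pair.

If $\tau\in I_c$, then $cw'-w'/2\le\tau'\le cw'+(-1)^c$. By~\eqref{eq:count}, the first team of the slower ring has count $c$. Moreover, $\tau'\in I'_{\lfloor c/q\rfloor}$. This is immediate unless $c\equiv q-1\pmod q$. In that case $c$ is odd, and so $\tau'<cw'$ as required.

If $\tau\in J_c$, then $cw'+(-1)^c\le\tau'\le cw'+w'/2$. By~\eqref{eq:count}, the second team of the slower ring has count $c$. Moreover, $\tau'\in J'_{\lfloor c/q\rfloor}$. This is immediate unless $c\equiv0\pmod q$. In that case $c$ is even, and so $\tau'>cw'$ as required.

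The lemma follows by induction on $d$.
\end{proof}

\paragraph{Guards.}
A \emph{guard} on a set $G$ of players is an inequality $\sum_{i\in G}\varphi_i(x_i)\le\beta$ in their task numbers, where $\beta$ and all values of the functions $\varphi_i$ are integers. After adding constants, we may assume $\varphi_i\ge0$. A \emph{pattern} is a conjunction of conditions $x_i\in X_i$ for $i\in G$. It can be forbidden by the single guard $\sum_{i\in G}[x_i\in X_i]\le|G|-1$.

\begin{lemma}\label{lem:guards}
There is a set of guards, with each player in at most $30$ of them, that has the following properties. The profile of every admissible vector satisfies all guards. If one player deviates from such a profile and all guards still hold, then the result is the profile of the successor or of the predecessor.
\end{lemma}

\begin{proof}
\emph{Guards inside a ring.} Put $x_0=(x_w+1)\bmod q$ and $x_{w+1}=(x_1-1)\bmod q$. In position $\tau$, we have
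\[
 x_{i-1}-x_i\equiv[\tau\equiv i-1\ (\mathrm{mod}\ w)]\pmod q\qquad\text{for }i=1,\dots,w+1.
\]
Hence a deviation of player $i$ to task $x_{i-1}\ne x_i$ gives the profile of position $\tau+1$. A deviation to task $x_{i+1}\ne x_i$ gives that of position $\tau-1$. We exclude all other deviations.

If $q=2$, we forbid the two patterns with $x_{i-1}=x_{i+1}\ne x_i$ for each $i=1,\dots,w$. If $q\ge4$, we require $x_{i-1}-x_i\in\{0,1\}$ modulo $q$ for each $i=1,\dots,w$. The same condition for $i=w+1$ coincides with that for $i=1$. Each of these conditions is the conjunction of three guards:
\[
 x_{i-1}\le x_i+1,\qquad x_i\le x_{i-1}+q[x_{i-1}=0],\qquad[x_{i-1}=0]+[0<x_i<q-1]\le1.
\]
If $i$ could deviate to a task outside $\{x_{i-1},x_{i+1}\}$, this task would be congruent to both $x_{i-1}-1$ and $x_{i+1}+1$. That is impossible, because $x_{i-1}-x_{i+1}$ is $0$ or $1$ modulo $q$. In both cases all positions satisfy the guards, and each player is in six of them.

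\emph{Guards between consecutive rings.} Every coupled pair $(\tau,\tau')$ satisfies the following two conditions for all indices.
\begin{itemize}
\item[(G1)] If $z'_{e-1}<\tau'<z'_e$, then $\tau=g_f$ for some $f\equiv e\pmod2$.
\item[(G2)] If $\tau'=z'_e$ and $g_f<\tau<g_{f+1}$, then $f\equiv e\pmod2$.
\end{itemize}
We express them by forbidden patterns. In the fast ring, $x_1=\lceil\tau/w\rceil\bmod q$ and $x_w=\lfloor\tau/w\rfloor\bmod q$. So two bits tell the relevant cases apart:
\begin{center}
\begin{tabular}{r|c|c|c|c}
 & \multicolumn{2}{c|}{$\tau=g_f$} & \multicolumn{2}{c}{$g_f<\tau<g_{f+1}$}\\
 & $f$ odd & $f$ even & $f$ odd & $f$ even\\ \hline
 $[x_1=0]$ & 0 & 1 & 1 & 0\\
 $[x_w=q-1]$ & 1 & 0 & 1 & 0
\end{tabular}
\end{center}
In the slow ring, $x'_i$ is odd if and only if $\tau'$ is congruent to one of $i,\dots,i+w'-1$ modulo $2w'$. Here we use that $q$ is even. Every arc of $w'$ consecutive residues modulo $2w'$ is thus described by the parity of one task. Every shorter arc is the intersection of two such arcs.

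We have $z'_{e+4}=z'_e+2w'$. For each class of $e$ modulo $4$, the assumptions on $\tau'$ in (G1) and in (G2) are therefore arcs of fewer than $w'$ residues. For each class, (G1) amounts to two forbidden patterns, one for each wrong bit, and (G2) amounts to one. This gives $12$ guards for each pair of consecutive rings. In total, a player is in at most $6+2\cdot12=30$ guards.

\emph{Deviations.} Suppose that a deviation respects all guards. By the first part, it yields the profile of a vector in which one position has changed by $1$. By Lemma~\ref{lem:path}, it remains to show that this vector is admissible. So let $(\tau,\tau')$ satisfy (G1) and (G2), and let it differ by $1$ in one coordinate from a coupled pair $(\theta,\theta')$. We show that $(\tau,\tau')$ is coupled.

Suppose that $\tau'$ is not a stop, say $z'_{e-1}<\tau'<z'_e$. Then $\tau=g_f$ with $f\equiv e\pmod2$. If $\theta'=\tau'$, then $\theta$ and $\tau$ would be adjacent gates, which do not exist. Hence $\theta=g_f$, and $\theta'$ lies in both $[z'_{f-1},z'_f]$ and $[z'_{e-1},z'_e]$. This gives $|e-f|\le1$ and so $e=f$.

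Suppose that $\tau$ is not a gate, say $g_f<\tau<g_{f+1}$. By (G1) and (G2), $\tau'=z'_e$ with $e\equiv f\pmod2$. If $\theta=\tau$, then $\theta'$ and $\tau'$ would be adjacent stops. Hence $\theta'=z'_e$, and $\theta$ lies in both $[g_e,g_{e+1}]$ and $[g_f,g_{f+1}]$. Again $e=f$.

Finally, suppose that $\tau$ is a gate and $\tau'$ is a stop. The coordinate in which $(\theta,\theta')$ differs is then not a gate or not a stop, respectively. So $(\theta,\theta')$ is an interior point of a segment of the staircase, and $(\tau,\tau')$ is its neighbor on that segment.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Players.} Let $n_0=0$. For $j=1,\dots,h$, ring $j$ has $w_j=2\lfloor n_{j-1}/p\rfloor+6$ players, and $n_j=n_{j-1}+w_j$. Then $n_j+3p\le(1+2/p)(n_{j-1}+3p)$, which gives the stated bound on the number $n_h$ of players. Each team of ring $j$ has more than $n_{j-1}/p$ members.

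\emph{The run.} The zero vector is admissible. None of its coordinates is a stop, so its successor increases $\tau_h$. We follow successors from there. Some coordinate tends to infinity, and by coupling all of them do. Hence we reach a vector with $\tau_h=(q-1)w_h$, which we call \emph{final}.

If a coupled pair has $\tau'=cw'$ with $c$ odd, then $z'_{2c}<\tau'<z'_{2c+1}$. So $\tau=g_{2c+1}=((c+1)q-1)w$, which is again an odd multiple of the ring size. The final vector therefore has $\tau_j=(q^{h-j+1}-1)w_j$ for all $j$. None of its coordinates is a stop, so its successor also increases $\tau_h$.

The \emph{run} is the path from the zero vector to the final vector. All counts in ring $j$ stay between $0$ and $q^{h-j+1}-1$ along it. After its first step, it still has at least $6(q^h-1)-1\ge q^h$ steps.

\emph{Resources.} There are three kinds.
\begin{enumerate}
\item Every player of a ring $j<h$ owns two dials, each with the budget
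\[
 \sum_{d=1}^{h-j}(q-1)q^d\le q^h-q.
\]
Her task $0$ is fully connected to the first dial, and her other tasks are fully connected to the second. For $d=1,\dots,h-j$, the first dial has one writer from the first team of ring $j+d$, and the second dial has one from the second team. Task $y$ of this writer demands $(q-1-y)q^d$ on the dial. A team of ring $j'$ has to serve $n_{j'-1}$ dials, so we can assign at most $p$ dials to each member.
\item Every guard $\sum_{i\in G}\varphi_i(x_i)\le\beta$ from Lemma~\ref{lem:guards} becomes a resource with the budget $q^h\beta$. Task $x$ of player $i\in G$ demands $q^h\varphi_i(x)$ on it.
\item Every task is fully connected to a private resource. If the task has number $x$, and its demands as a writer and on guards add up to $D$, then this resource has the budget $U+x-D$. Here $U$ is a common integer that exceeds all values of $D$.
\end{enumerate}
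The width is at most $p+32$. Without the guards it is at most $p+2$. In the state for the zero vector, the tasks of slower rings precede those of faster rings in all orders.

\emph{The run is an improvement sequence.} We claim that along the run, a player with count $m$ has utility $U+m$. All guards hold, so all demands on guard resources are met. By Lemma~\ref{lem:digits}, the writers of a dial do not move while its owner uses it. They precede her on that dial, either by the initial order or because she opened her task after their last moves. Their demands add up to at most the budget. So writers always receive their whole demands, whether the dial is in use or not. Again by Lemma~\ref{lem:digits}, a player of ring $j$ with count $m<q^{h-j+1}$ receives
\[
 \sum_{d=1}^{h-j}\bigl(\lfloor m/q^d\rfloor\bmod q\bigr)q^d=m-(m\bmod q)
\]
from her dial. For $j=h$ she has no dial and this amount is $0$. Her other resources give her $U+(m\bmod q)$ in total. This proves the claim, and so every mover gains exactly $1$. The argument also applies to the game built without guards, which proves the last statement of the theorem.

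\emph{There is no other improvement.} We start in the state after the first step of the run. Consider a unilateral deviation from this state or a later state of the run.

Suppose that the deviation violates a guard. The total demand on the guard's resource then exceeds its budget by at least $q^h$. The demands of the other players still fit into the budget, and the deviating player is last. She thus receives at least $q^h$ less than she demands there. Her utility is at most
\[
 U+(q-1)+(q^h-q)-q^h<U,
\]
so she does not gain.

Otherwise, by Lemma~\ref{lem:guards}, the deviation leads to the profile of the predecessor or of the successor. The predecessor lies on the run and has smaller social welfare, so (M2) excludes it. Only the step to the successor remains. At the final vector, this step takes player $1$ of ring $h$ from task $q-1$ to task $0$. It lowers her utility from $U+q-1$ to at most $U$, so the final state is a NE.
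\end{proof}

\begin{corollary}\label{cor:main}
For all $n\ge1$, $q\ge2$ and $k\ge3$, we have $L(n,q,k)=(1+n/k)^{\Theta(k\log q)}$. For $k\ge33$ and $n\ge6$, the lower bound is attained from a state with a unique maximal sequence of unilateral improvement steps.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. If $n<6$, then $k\log(1+n/k)<9$. In this case, one player who moves through $q$ resources with increasing budgets gives the lower bound.

Let $n\ge6$. Put $p=k-32$ if $k\ge33$, and $p=k-2$ otherwise. Then $k/33\le p\le k$. We apply Theorem~\ref{thm:lower} with $2\lfloor q/2\rfloor\ge\sqrt q$ strategies and
\[
 h=\max\Bigl\{1,\Bigl\lfloor\frac p2\ln\Bigl(1+\frac n{3p}\Bigr)\Bigr\rfloor\Bigr\}\ge\frac p4\ln\Bigl(1+\frac n{3p}\Bigr)\ge\frac p{12}\ln\Bigl(1+\frac nk\Bigr).
\]
The game has $6$ players if $h=1$, and at most $3p(\mathrm e^{2h/p}-1)\le n$ players otherwise. Its sequence has at least $q^{h/2}$ steps.
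\end{proof}

\section{Complexity of Reachable Equilibria}\label{sec:eth}

Some NE of an ordered budget game is easy to find, because one may discard the current state and insert the players anew~\cite{DRS}. To predict where a running system can settle, one has to keep the state. In the \emph{reachable equilibrium problem}, we are given a game and a state. Strategies are listed explicitly and numbers are integers in binary. The goal is to output the strategy profile of any NE that can be reached from this state by unilateral improvement steps.

The Exponential Time Hypothesis (ETH) and the sparsification lemma imply that satisfiability of 3-CNF formulas with $\nu$ variables and clauses in total cannot be decided in time $2^{o(\nu)}$~\cite{IPZ}. The textbook reduction~\cite{CLRS} turns such a formula into a subset sum instance with $O(\nu)$ numbers of $O(\nu)$ bits. Under ETH, subset sum with $\nu$ numbers of $O(\nu)$ bits therefore cannot be decided in time $2^{o(\nu)}$.

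\begin{theorem}\label{thm:eth}
For every fixed $k$, the reachable equilibrium problem for games of width at most $k$ can be solved in time $N^{O(\log N)}$, where $N$ is the input size. For $k\ge35$, it cannot be solved in time $N^{o(\log N)}$ unless ETH fails.
\end{theorem}

\begin{proof}
A unilateral improvement step, if there is one, can be found in polynomial time. So the first statement follows from Theorem~\ref{thm:upper}.

For the second, take a subset sum instance with $\nu$ nonnegative integers of $O(\nu)$ bits and a target $T\ge1$. Let $\gamma=\lceil\sqrt\nu\,\rceil$. We pad the instance with zeros and split it into $\gamma$ groups of $\gamma$ numbers. Put $q=2^\gamma$ and identify $0,\dots,q-1$ with the subsets of a group, where $0$ is the empty set. Let $a_d(y)$ be the sum of subset $y$ of group $d$.

We modify the game from Theorem~\ref{thm:lower} with $p=1$ and $h=\gamma+1$. Fix a player $i^*$ of ring $1$. Let $y_1,\dots,y_\gamma$ be the tasks played by the writers of her first dial, and put $S=\sum_da_d(y_d)$. We replace task $0$ of $i^*$ by two copies $0^<$ and $0^>$, both of which count as task $0$ in the construction. Let $M$ be $T+1$ plus the sum of all numbers. We add the two guards
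\begin{align*}
 S+M\,[i^*\text{ plays }0^<]&\le T-1+M,\\
 -S+M\,[i^*\text{ plays }0^>]&\le-T-1+M.
\end{align*}
They say that $0^<$ requires $S<T$ and that $0^>$ requires $S>T$. Guard resources and private resources are defined as before, now including these guards. The width is at most $35$. Initially $S=0$, and $i^*$ starts on $0^<$.

By Lemma~\ref{lem:digits}, $S$ does not change along the run while $i^*$ plays a copy of task $0$. Switching between the two copies violates a new guard. While she plays another task, both new guards hold. So the proof of Theorem~\ref{thm:lower} applies unchanged, except at the steps in which the count of $i^*$ is due to become $cq$ for some $1\le c<q^\gamma$.

At such a step, $y_1,\dots,y_\gamma$ are the digits of $c$ in base $q$. If $S\ne T$, then exactly one copy respects the guards, and the run continues. If $S=T$, then both copies violate a guard, and the current state is a NE. Unless it ends in this way, the run tries every nonempty subset. Hence there is exactly one reachable NE, and it has $S=T$ if and only if the subset sum instance is solvable.

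The game has at most $3^{\gamma+2}$ players with at most $q+1$ tasks each, and its numbers have $O(\nu)$ bits. Its size is $N=2^{\Theta(\gamma)}$, and it can be constructed in time $2^{O(\gamma)}$. An algorithm with running time $N^{o(\log N)}$ would thus decide the instance in time $2^{o(\gamma^2)}=2^{o(\nu)}$.
\end{proof}

\end{document}
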